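\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathrm{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\rank}{rank}

\title{The cost of transforming a multiterm T-Sylvester equation\\ into an equivalent transpose-free equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiterm T-Sylvester equation is $\sum_{i=1}^pA_iXB_i+\sum_{j=1}^qC_jX^{\T}D_j=E$, where all matrices are $n\times n$.
Under suitable conditions, Satake et al.\ removed the transpose from $AX+X^{\T}B=E$ by applying a nonsingular two-term operator either to the equation or to the unknown.
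We ask what such a one-sided transformation costs in general, counting the terms of the operator together with those of the new equation.
For every fixed $p+q\ge3$, the worst-case cost over uniquely solvable equations is shown to be $\Theta(n)$.
For fixed $p,q$ and generic coefficients, the cost is bounded in $n$ if and only if $\min(p,q)\le1$.
Otherwise it is $\Theta(n)$, except possibly for $p=q=2$, where our lower bound is only $\Omega(\sqrt n)$.
If operators are applied on both sides and charged the product of their numbers of terms, an explicit uniquely solvable three-term equation still costs $\Omega(n/\sqrt{\log n})$.
\end{abstract}

\section{Introduction}

This paper is concerned with the multiterm T-Sylvester equation
\begin{equation}\label{eq:main}
L(X):=\sum_{i=1}^pA_iXB_i+\sum_{j=1}^qC_jX^{\T}D_j=E
\end{equation}
for an unknown $X\in\CC^{n\times n}$, with $n\times n$ coefficients and $s:=p+q\ge1$ terms.
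It contains the T-congruence Sylvester equation $AX+X^{\T}B=E$, which arises from palindromic eigenvalue problems~\cite{BK,KSW}.
Unique solvability is characterized for $p=q=1$ in~\cite{DI}, and iterative solvers exist for all $p,q$ (see, e.g.,~\cite{XDD}).
The transpose-free case $q=0$, the generalized Sylvester equation, has a much larger literature~\cite{Sim}.

Oozawa et al.~\cite{Ooz} showed that the transpose can be removed from the T-congruence Sylvester equation.
Satake et al.~\cite{Sat} extended their transformation to rectangular coefficients and found a second one.
For square coefficients the result reads as follows.

\begin{theorem}[\cite{Sat}]\label{th:source}
Let $A,B,E\in\mathbb{R}^{n\times n}$ with $A$ nonsingular, and suppose that $\lambda\mu\ne1$ for all eigenvalues $\lambda,\mu$ of $S:=B^{\T}A^{-1}$.
Then $AX+X^{\T}B=E$ is equivalent to each of
\[
AX-B^{\T}XS^{\T}=E-(SE)^{\T},\qquad A\tilde X-B^{\T}\tilde XS^{\T}=E,
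\]
where $X=\tilde X-A^{-1}\tilde X^{\T}B$.
\end{theorem}

The two equations have the forms $GL(X)=G(E)$ and $LH(\tilde X)=E$ with nonsingular operators $G$ and $H$.
The point of Theorem~\ref{th:source} is that both the multiplier and the new equation are short.
Without this requirement the task is trivial: one may take $G=L^{-1}$ when it exists, or rewrite $X^{\T}$ as a sum of $n^2$ transpose-free terms.

In the square case, both transformations come from the identity $(I-K)(I+K)=I-K^2$, where every term of $K$ contains a transpose.
The same identity underlies the work of Zhou, Lam and Duan~\cite{ZLD} and Chiang~\cite{Chi1,Chi2} on Stein-type equations.
Bringing $L$ to the form $I+K$ requires inverting one of the two sums in~\eqref{eq:main}, which is cheap when that sum is a single nonsingular term.
This suggests the following question: \emph{how many terms are needed to remove the transpose from~\eqref{eq:main} if any nonsingular multiplier may be used?}
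We know of no earlier lower bound, and of no general upper bound of order below $n^2$.

We will see that $O(sn)$ terms always suffice, and that for each fixed $s\ge3$ the order $n$ is optimal in the worst case.
For fixed $p,q$ and generic coefficients, a bounded number of terms is possible exactly when $\min(p,q)\le1$, so no other multiplier reaches further than the identity above.
These statements concern one multiplier, as in Theorem~\ref{th:source}.
For two multipliers, with the cost given in Definition~\ref{def:cost}, we determine the worst case up to a factor $O(\sqrt{\log n})$.
All lower bounds are about invertible transformations into a single equation.
They do not bound the cost of solving~\eqref{eq:main}, and they do not exclude singular auxiliary equations such as those allowed in~\cite{ZLD}.

Section~2 defines the cost and recalls the tools we use.
Section~3 proves the upper and lower bounds, and Section~4 summarizes them.

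In what follows, $I$ is the identity operator, $I_n$ is the identity matrix of order $n$, and $e_i$ is the $i$th standard unit vector.
A property holds for \emph{generic} coefficients if it holds outside the zero set of a nonzero polynomial in their entries.
It then also holds for almost all real coefficients.
Our transformations are real for real data, while our lower bounds allow complex multipliers.

\section{Preliminaries}

An \emph{operator} is a linear map from $\CC^{n\times n}$ to itself.
We call $X\mapsto AXB$ a \emph{plain term} and $X\mapsto CX^{\T}D$ a \emph{transposed term}.
The composition of two terms of the same kind is a plain term, and the composition of two terms of different kinds is a transposed term.
We write $L=M+N$, where $M$ and $N$ are the first and second sums in~\eqref{eq:main}.

Every operator $F$ is a sum of at most $n^2$ plain terms.
The least possible number, denoted by $\sigma(F)$, is known as the Sylvester index~\cite{KMP} or Kronecker rank.
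Let $\ell(F)$ be the least number of terms when both kinds are allowed.

\begin{definition}\label{def:cost}
The one-sided and two-sided costs of removing the transpose from $L$ are
\[
\tau(L):=\min_G\bigl\{\ell(G)+\min\{\sigma(GL),\sigma(LG)\}\bigr\},\qquad
\tau_2(L):=\min_{G,H}\bigl\{\ell(G)\ell(H)+\sigma(GLH)\bigr\},
\]
where $G$ and $H$ range over all nonsingular operators.
\end{definition}

Thus $\tau_2(L)\le\tau(L)$, and Theorem~\ref{th:source} gives $\tau(L)\le4$.
The multipliers may depend on $L$ in any way.
We do not require the transposed terms to cancel when $GLH$ is expanded, since they may also add up to a short sum of plain terms.

With respect to the bilinear form $\operatorname{tr}(X^{\T}Y)$, the adjoints of $X\mapsto AXB$ and $X\mapsto CX^{\T}D$ are $X\mapsto A^{\T}XB^{\T}$ and $X\mapsto DX^{\T}C$.
Hence the adjoint $L^*$ has the form~\eqref{eq:main} with the same $p$ and $q$, and
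\begin{equation}\label{eq:adj}
\ell(G^*)=\ell(G),\qquad \sigma(GL)=\sigma(L^*G^*).
\end{equation}

Let $\cU$ and $\cV$ be vector spaces with bases $u_1,\dots,u_a$ and $v_1,\dots,v_b$.
For a bilinear map $f:\cU\times\cV\to\CC^{n\times n}$, define the $an\times bn$ block matrices
\[
\cB(f):=\bigl[f(u_i,v_j)\bigr]_{i,j},\qquad \cB'(f):=\bigl[f(u_i,v_j)^{\T}\bigr]_{i,j},
\]
and let $k(f)$ and $k'(f)$ be their ranks.
These ranks do not depend on the bases, and they do not increase when $f$ is restricted to subspaces.
The next lemma is a form of the standard rearrangement of Kronecker products (cf.~\cite{VP}).

\begin{lemma}\label{lem:rearr}
Let $F$ be an operator and $f(u,v):=F(uv^{\T})$.
If $F$ is a sum of $m$ plain terms, then $k(f)\le m$.
If $F$ is a sum of $m$ transposed terms, then $k'(f)\le m$.
\end{lemma}

\begin{proof}
A plain term contributes $[(Au_i)(v_j^{\T}B)]_{i,j}$ to $\cB(f)$, and a transposed term contributes $[(D^{\T}u_i)(v_j^{\T}C^{\T})]_{i,j}$ to $\cB'(f)$.
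Both have rank at most one.
\end{proof}

For $F(X)=X^{\T}$ and the standard bases, $\cB(f)$ is a permutation matrix.
Rewriting $X^{\T}$ without a multiplier therefore does take $n^2$ plain terms.

Finally, we recall that the $m\times n$ matrices of rank $a$ form a variety of dimension $a(m+n-a)$, and we use the theorem on the dimension of fibers in the following form.

\begin{lemma}[{\cite[Chapter~1, Section~6.3]{Sha}}]\label{lem:fiber}
Let $\pi:\mathcal{X}\to\mathcal{Y}$ be a regular map of complex quasiprojective varieties, with $\mathcal{Y}$ irreducible.
If all fibers have dimension at most $d$, then $\dim\mathcal{X}\le\dim\mathcal{Y}+d$.
Moreover, over a dense open subset of $\mathcal{Y}$, each fiber is empty or has dimension at most $\dim\mathcal{X}-\dim\mathcal{Y}$.
\end{lemma}

\section{Main results}

Section~3.1 gives a transformation that works for every equation.
Section~3.2 develops the lemmas behind the lower bounds.
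They are applied to generic equations in Section~3.3, to three-term equations in Section~3.4, and to two-sided transformations in Section~3.5.

\subsection{The case of arbitrary coefficients}

We use a multiplier that lies halfway between the identity and the transpose: it transposes tiles of order about $\sqrt n$ and leaves each tile in its place.

\begin{theorem}\label{th:upper}
For every $n$ there is an operator $\Gamma_n$ that permutes the entries of a matrix, is a sum of at most $4n$ plain terms, and is also a sum of at most $3n$ transposed terms.
For every $L$ of the form~\eqref{eq:main},
\[
\sigma(\Gamma_nL)\le(4p+3q)n,\qquad \tau(L)\le4(s+1)n.
\]
\end{theorem}

\begin{proof}
First, let $Y$ be a $\mu c\times\nu c$ matrix cut into $c\times c$ tiles.
Transposing each tile in place gives
\begin{equation}\label{eq:tile}
\sum_{i,j=1}^{c}(I_\mu\otimes e_ie_j^{\T})\,Y\,(I_\nu\otimes e_ie_j^{\T})
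=\sum_{\alpha=1}^{\mu}\sum_{\beta=1}^{\nu}(e_\alpha e_\beta^{\T}\otimes I_c)\,Y^{\T}(e_\alpha e_\beta^{\T}\otimes I_c),
\end{equation}
where $e_ie_j^{\T}$ is $c\times c$ and $e_\alpha e_\beta^{\T}$ is $\mu\times\nu$.
This takes $c^2$ plain terms or $\mu\nu$ transposed terms.
The counts are unchanged if $Y$ is extracted from a larger matrix and the result is padded with zeros.

Now put $c:=\lceil\sqrt n\rceil$ and write $n=\mu c+\rho$ with $0\le\rho<c$. Then
\[
\mu^2\le n,\qquad \rho^2\le(c-1)^2\le n-1,\qquad c^2\le2(c-1)^2+2\le2n.
\]
On the leading $\mu c\times\mu c$ block, let $\Gamma_n$ transpose the $c\times c$ tiles.
By~\eqref{eq:tile}, this takes at most $2n$ plain terms or at most $n$ transposed terms.

If $\rho>0$, two strips of sizes $\rho\times n$ and $(n-\rho)\times\rho$ remain.
In each strip, let $\Gamma_n$ transpose as many consecutive $\rho\times\rho$ tiles as fit, and let it fix the remaining rectangle, which has at most $\rho(\rho-1)$ entries.
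Fixing a rectangle takes one plain term, or one transposed term per entry.
Each strip thus takes at most $\rho^2+1\le n$ plain terms, or at most $n/\rho+\rho(\rho-1)\le n$ transposed terms.
This proves the first statement.

Finally, compose the plain representation of $\Gamma_n$ with $M$ and the transposed representation with $N$.
All resulting terms are plain, and there are at most $4np+3nq$ of them.
\end{proof}

Since $\Gamma_n$ preserves the Frobenius norm, this transformation also preserves the singular values of $L$ and the least squares solutions of~\eqref{eq:main}.

\subsection{Lemmas for the lower bounds}

Identity~\eqref{eq:tile} shows that transposed terms can disappear without cancelling, so a lower bound must control this effect.
The following lemma does so.

\begin{lemma}\label{lem:sparse}
For every bilinear map $f:\cU\times\cV\to\CC^{n\times n}$ there are bases $(u_i)$ of $\cU$ and $(v_j)$ of $\cV$ such that $f(u_i,v_j)\ne0$ for at most $4k(f)k'(f)$ pairs $(i,j)$.
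\end{lemma}

\begin{proof}
Put $k:=k(f)$, $k':=k'(f)$, $a:=\dim\cU$ and $b:=\dim\cV$.
Call subspaces $(\cU',\cV')$ a \emph{null pair} if $f$ vanishes on $\cU'\times\cV'$.
We first show that for any $\alpha,\beta>0$ there is a null pair whose codimensions $(c,d)$ satisfy
\begin{equation}\label{eq:null}
\alpha c+\beta d\le2\sqrt{\alpha\beta kk'}.
\end{equation}
The lemma will then follow by induction.

We may assume $f\ne0$.
Choose $z\in\CC^n$ such that $\varphi(u,v):=z^{\T}f(u,v)$ is not identically zero, and let
\[
\cU_0:=\{u:\varphi(u,\cV)=0\},\qquad \cV_0:=\{v:\varphi(\cU,v)=0\}
\]
have codimensions $c_0,d_0\ge1$.
Take bases that extend bases of $\cU_0$ and $\cV_0$.
The row vectors $[\varphi(u,v_1),\dots,\varphi(u,v_b)]$ with $u\in\cU$ form a $c_0$-dimensional subspace of the row space of $\cB(f)$, and they vanish in the block columns belonging to $\cV_0$.
Likewise, the column vectors $[\varphi(u_1,v),\dots,\varphi(u_a,v)]^{\T}$ with $v\in\cV$ form a $d_0$-dimensional subspace of the column space of $\cB'(f)$, and they vanish in the block rows belonging to $\cU_0$.
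Therefore
\begin{equation}\label{eq:drop}
k(f|_{\cU\times\cV_0})\le k(f)-c_0,\qquad k'(f|_{\cU_0\times\cV})\le k'(f)-d_0.
\end{equation}
Fix $\theta:=\sqrt{\beta k/(\alpha k')}$.
If $c_0\le\theta d_0$, replace $\cU$ by $\cU_0$. Otherwise replace $\cV$ by $\cV_0$.
Repeat this with the restricted map, keeping the same $\theta$, until the map is zero.
By~\eqref{eq:drop}, each loss of dimension in $\cU$ is at most $\theta$ times the accompanying drop in the rank of $\cB'$.
Each loss in $\cV$ is at most $1/\theta$ times the drop in the rank of $\cB$.
We end with $c\le\theta k'$ and $d\le k/\theta$, which gives~\eqref{eq:null}.

Now we use induction on $a+b$.
If $ab\le4kk'$, any bases will do.
Otherwise choose a null pair $(\cU',\cV')$ that minimizes $c/a+d/b$.
By~\eqref{eq:null} the minimum is less than $1$, so $c<a$ and $d<b$.
Write $\cU=\cU''\oplus\cU'$ and $\cV=\cV''\oplus\cV'$, and put
\[
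f_1:=f|_{\cU''\times\cV'},\qquad f_2:=f|_{\cU'\times\cV''},\qquad k_i:=k(f_i),\qquad k_i':=k'(f_i).
\]
In adapted bases,
\[
\cB(f)=\begin{bmatrix}*&\cB(f_1)\\ \cB(f_2)&0\end{bmatrix},
\]
and the same holds for $\cB'$.
Hence $k_1+k_2\le k$ and $k_1'+k_2'\le k'$.

If $(\cU_1,\cV_1)$ is a null pair of $f_1$ with codimensions $(c_1,d_1)$, then $(\cU_1\oplus\cU',\cV_1)$ is a null pair of $f$ with codimensions $(c_1,d+d_1)$.
Minimality gives $c/a\le c_1/a+d_1/b$.
Applying~\eqref{eq:null} to $f_1$ with $\alpha=1/a$ and $\beta=1/b$, and arguing symmetrically for $f_2$, we obtain
\[
\frac ca\le2\sqrt{\frac{k_1k_1'}{ab}},\qquad \frac db\le2\sqrt{\frac{k_2k_2'}{ab}}.
\]
Consequently $cd\le4\sqrt{k_1k_1'k_2k_2'}\le2(k_1k_2'+k_2k_1')$.

Since $c<a$ and $d<b$, the induction hypothesis applies to $f_1$ and $f_2$.
It supplies bases of $\cU'',\cV'$ and of $\cU',\cV''$, respectively.
In the combined bases, the number of nonzero blocks of $\cB(f)$ is at most
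\[
cd+4k_1k_1'+4k_2k_2'\le4(k_1+k_2)(k_1'+k_2')\le4kk'.\qedhere
\]
\end{proof}

The closest earlier result is the inequality $\dim\operatorname{span}\{f(u,v)\}\le k(f)k'(f)$, conjectured by Cadney et al.~\cite{CHLW} and proved by Song et al.~\cite{SCSH}.
Lemma~\ref{lem:sparse} recovers it, because all three quantities are multiplicative under tensor powers of $f$ and the factor $4$ disappears on taking roots.
We need the stronger conclusion that blocks actually vanish, since it yields matrices of rank one in the kernel of an operator.
The extremal choice of a null pair is borrowed from the construction of Harder--Narasimhan filtrations.

\begin{corollary}\label{cor:cancel}
Let $F=F_0+F_1$, where $F_0$ is a sum of $m_0$ plain terms and $F_1$ is a sum of $m_1$ transposed terms.
Put $w:=\sigma(F)+m_0+m_1$.
Then there are bases $(u_i)$ and $(v_j)$ of $\CC^n$ such that $F_1(u_iv_j^{\T})=0$ for all but at most $w^2$ pairs $(i,j)$.
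\end{corollary}

\begin{proof}
The operator $F_1=F-F_0$ is also a sum of $\sigma(F)+m_0$ plain terms.
Apply Lemmas~\ref{lem:rearr} and~\ref{lem:sparse}, and note that $4(\sigma(F)+m_0)m_1\le w^2$.
\end{proof}

Next we bound the number of ways in which matrices of low rank can cancel.
The proof is an incidence count of the kind used for generic representations of quivers~\cite{Sch}.

\begin{lemma}\label{lem:dim}
Let $1\le r\le n$, and let $A_i,B_i\in\CC^{n\times n}$, $C_j\in\CC^{n\times r}$ and $D_j\in\CC^{r\times n}$ be generic.
For $0\le a\le n$ and $0\le b\le r$, let $\Sigma_{a,b}$ be the set of solutions $(X,Y)\in\CC^{n\times n}\times\CC^{r\times r}$ of
\begin{equation}\label{eq:pair}
\sum_{i=1}^pA_iXB_i+\sum_{j=1}^qC_jYD_j=0
\end{equation}
with $\rank X=a$ and $\rank Y=b$.
Put $m:=pa+qb$.
Then $\Sigma_{a,b}$ is empty or has dimension at most
\begin{equation}\label{eq:delta}
\delta:=a(2n-a)+b(2r-b)-nm+\frac{m^2}{4}.
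\end{equation}
In particular, $\Sigma_{a,b}$ is empty if $(a,b)\ne(0,0)$ and $\delta\le0$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the vector space of coefficients.
Fix $X$ and $Y$ of ranks $a$ and $b$, with full rank factorizations $X=X_1X_2$ and $Y=Y_1Y_2$. Put
\[
U:=[A_1X_1,\dots,A_pX_1,C_1Y_1,\dots,C_qY_1]\in\CC^{n\times m},
\]
and let $V\in\CC^{m\times n}$ have block rows $X_2B_1,\dots,X_2B_p,Y_2D_1,\dots,Y_2D_q$.
Equation~\eqref{eq:pair} says that $UV=0$, and the linear map from $\Omega$ to the space of all pairs $(U,V)$ is surjective.
The pairs with $UV=0$ and $\rank U=\rho$ form a variety of dimension
\[
\rho(n+m-\rho)+n(m-\rho)=nm+\rho(m-\rho)\le nm+m^2/4.
\]
So the coefficients for which $(X,Y)$ solves~\eqref{eq:pair} have codimension at least $nm-m^2/4$ in $\Omega$.

Consider the variety of all triples $(X,Y,\omega)$ that satisfy~\eqref{eq:pair}, where $\omega\in\Omega$, $\rank X=a$ and $\rank Y=b$.
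Lemma~\ref{lem:fiber}, applied to the projection onto $(X,Y)$, bounds its dimension by $\dim\Omega+\delta$.
The same lemma, applied to the projection onto $\omega$, gives the bound for generic $\omega$.
There are finitely many pairs $(a,b)$, so the bounds hold simultaneously.
The last statement follows because $\Sigma_{a,b}$ is invariant under multiplication by nonzero scalars.
\end{proof}

The two tools are combined as follows.
Given a multiplier $H$, write $H=H_0+H_1$, where $H_0$ has $h_0$ plain terms, $H_1$ has $h_1$ transposed terms, and $h_0+h_1=\ell(H)$. Put
\begin{equation}\label{eq:setup}
h:=\ell(H),\qquad t:=\sigma(LH),\qquad w:=t+sh\le s(t+h).
\end{equation}
The expansion of $LH$ has $sh$ terms, and the transposed ones add up to $MH_1+NH_0$.
By Corollary~\ref{cor:cancel}, there is a basis $(u_iv_j^{\T})$ of $\CC^{n\times n}$ in which all but at most $w^2$ members $Z$ satisfy
\begin{equation}\label{eq:good}
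M(H_1(Z))+N(H_0(Z))=0.
\end{equation}
We call these members \emph{good}.
For every $Z$ of rank at most one, we also have
\begin{equation}\label{eq:ranks}
\rank H_1(Z)\le h_1,\qquad \rank H_0(Z)\le h_0.
\end{equation}

\subsection{The case of generic coefficients}

For generic coefficients, $M+N$ and $M-N$ are nonsingular.
Indeed, their determinants do not vanish when one term has identity coefficients and the other terms are zero.

\begin{theorem}\label{th:generic}
Let the coefficients of~\eqref{eq:main} be generic.
\begin{enumerate}
\item[(a)] If $\min(p,q)\le1$, then $\tau(L)\le s^2+1$.
\item[(b)] If $p,q\ge2$ and $s\ge5$, then $\tau(L)>2n/(3s)$.
\item[(c)] If $p=q=2$ and $n\ge32$, then $\tau(L)\ge\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the known squaring argument.
If $pq=0$, use the identity or the transpose as multiplier.
Otherwise let $J$ be one of $M,N$ that consists of a single term.
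Then $J^{-1}$ is a single term of the same kind, and $J^{-1}L=I+K$, where $K$ is a sum of $s-1$ transposed terms.
The operator $I-K=\pm J^{-1}(M-N)$ is nonsingular.
Thus $G:=(I-K)J^{-1}$ is nonsingular with $\ell(G)\le s$, and $GL=I-K^2$ has at most $1+(s-1)^2$ plain terms.

We turn to (b) and (c).
The entries of the coefficients of $L^*$ are a permutation of those of $L$, so we may assume that Lemma~\ref{lem:dim}, with $r=n$, holds for both.
By~\eqref{eq:adj}, it then suffices to bound $t+h$ in~\eqref{eq:setup} for every nonsingular $H$.
If $Z$ satisfies~\eqref{eq:good}, then
\[
\Psi(Z):=\bigl(H_1(Z),\,H_0(Z)^{\T}\bigr)
\]
solves~\eqref{eq:pair}.
The linear map $\Psi$ is injective because $H_0+H_1$ is nonsingular.
With $\gamma:=(p-2)a+(q-2)b\ge0$ we have $m=2(a+b)+\gamma$, and~\eqref{eq:delta} becomes
\begin{equation}\label{eq:delta2}
\delta=2ab-\gamma\Bigl(n-a-b-\frac\gamma4\Bigr).
\end{equation}

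In case (b) we have $\gamma\ge\min(a,b)$, so $2ab\le2\gamma(a+b)$ and
\[
\delta\le\gamma\Bigl(3(a+b)+\frac\gamma4-n\Bigr)\le\gamma\Bigl(\frac{3m}2-n\Bigr).
\]
Suppose that $w\le2n/3$.
Then $w^2<n^2$, so there is a good $Z$.
By~\eqref{eq:ranks}, the nonzero pair $\Psi(Z)$ belongs to a set $\Sigma_{a,b}$ with $m\le sh\le2n/3$, and hence with $\delta\le0$.
This contradicts Lemma~\ref{lem:dim}.
Therefore $s(t+h)\ge w>2n/3$.

In case (c) we have $\gamma=0$ and $\delta=2ab$.
For some index $i$, at least $n-w^2/n$ of the matrices $u_iv_j^{\T}$ are good.
Every element of their span has rank at most one and satisfies~\eqref{eq:good}.
By~\eqref{eq:ranks}, $\Psi$ embeds this span in the union of the sets $\Sigma_{a,b}$ with $a\le h_1$ and $b\le h_0$.
That union has dimension at most $2h_0h_1\le h^2/2$. Hence
\[
n\le\frac{w^2}{n}+\frac{h^2}{2}\le\Bigl(\frac{16}{n}+\frac12\Bigr)(t+h)^2\le(t+h)^2.\qedhere
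\]
\end{proof}

\subsection{The case $s=3$}

By Theorem~\ref{th:generic}(a), a generic three-term equation has bounded cost.
Perhaps unexpectedly, lowering the rank of the coefficients of the transposed term can make that term much harder to remove.

\begin{theorem}\label{th:three}
Let $1\le r\le3n/7$ and
\begin{equation}\label{eq:three}
L(X)=A_1XB_1+A_2XB_2+C_1C_2X^{\T}D_2D_1,
\end{equation}
where $A_i,B_i\in\CC^{n\times n}$, $C_1,D_2\in\CC^{n\times r}$ and $C_2,D_1\in\CC^{r\times n}$ are generic.
Then $L$ is nonsingular and
\[
r/3\le\tau(L)\le15r+6.
\]
\end{theorem}

\begin{proof}
Nonsingularity follows as at the start of Section~3.3.
We prove the upper bound first.
Choose nonsingular matrices $U,V$ such that $UC_1$ vanishes below row $r$ and $D_1V$ vanishes to the right of column $r$.
Let $G(Y)$ be obtained from $UYV$ by applying $\Gamma_r$ to the leading $r\times r$ block and keeping the other entries.
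Then $G$ is nonsingular and is a sum of at most $4r+2$ plain terms.
The matrix $UN(X)V$ is supported on the leading block, so the transposed representation of $\Gamma_r$ gives $\sigma(GN)\le3r$.
Hence $\tau(L)\le(4r+2)+2(4r+2)+3r=15r+6$.

Now we prove the lower bound.
The adjoint $L^*$ again has the form~\eqref{eq:three} with generic coefficients, so it suffices to bound $t+h$ in~\eqref{eq:setup} for every nonsingular $H$.
Since $n-2r\ge r/3$, we may assume $h\le n-2r$.
For $p=2$ and $q=1$, formula~\eqref{eq:delta} becomes
\[
\delta=b\Bigl(a-(n-2r)-\frac{3b}{4}\Bigr).
\]
By Lemma~\ref{lem:dim}, equation~\eqref{eq:pair} therefore has no nonzero solution $(X,Y)$ with $\rank X\le n-2r$.

For a good $Z$, the pair $\bigl(H_1(Z),\,C_2H_0(Z)^{\T}D_2\bigr)$ solves~\eqref{eq:pair}, and $\rank H_1(Z)\le n-2r$.
Both members of the pair must vanish, so $C_2H(Z)^{\T}D_2=0$.
Thus the linear map $Z\mapsto C_2H(Z)^{\T}D_2$ has rank at most $w^2$.
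Its rank is $r^2$, because $H$ is nonsingular and $C_2,D_2$ have rank $r$.
We conclude that $3(t+h)\ge w\ge r$.
\end{proof}

Three is the least number of terms for which a uniquely solvable equation can be expensive.
This is a small supplement to Theorem~\ref{th:source}, based on facts known from~\cite{Chi1,DI}.
We include the proof for completeness.

\begin{proposition}\label{prop:two}
If $s\le2$ and $L$ is nonsingular, then $\tau(L)\le7$.
\end{proposition}

\begin{proof}
Only $L(X)=AXB+CX^{\T}D$ needs attention. Let $x,y\ne0$.
If $Ax=Cy=0$ or $y^{\T}B=x^{\T}D=0$, then $L(xy^{\T})=0$.
If $x^{\T}A=0$ and $Dy=0$, or if $x^{\T}C=0$ and $By=0$, then $x^{\T}L(X)y=0$ for all $X$.
None of these can occur, so one of the two terms, say $J$, is nonsingular.
Write $J^{-1}L=I+K$ with $K(X)=UX^{\T}V$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $UV^{\T}$.
Counted with multiplicity, the eigenvalues of $K$ are the $\lambda_i$ and the numbers $\pm\sqrt{\lambda_i\lambda_j}$ with $i<j$.
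Indeed, if $V$ is nonsingular and $UV^{\T}=W\Lambda W^{-1}$ with $\Lambda$ diagonal, the substitution $X=WZW^{\T}V$ turns $K$ into $Z\mapsto\Lambda Z^{\T}$.
The general case follows by continuity.
Since $-1$ is not an eigenvalue of $K$, we have $\lambda_i\lambda_j\ne1$ for $i<j$.
So $I-K$ has rank at least $n^2-1$.

Changing at most one entry of the $n^2\times n^2$ matrix of $I-K$ therefore makes it nonsingular.
That is, $I-K+R$ is nonsingular for $R=0$ or for some $R(X)=e_i(e_j^{\T}Xe_k)e_l^{\T}$.
Transposing the scalar in parentheses shows that $RK$ is a plain term.
The multiplier $G:=(I-K+R)J^{-1}$ has at most three terms, and $GL=I-K^2+R+RK$ has at most four plain terms.
\end{proof}

Taking $r=\lfloor3n/7\rfloor$ in Theorem~\ref{th:three} answers the question of the introduction in the worst case.

\begin{corollary}\label{cor:worst}
Let $s\ge3$ and $n\ge3$.
The maximum of $\tau(L)$ over nonsingular operators $L$ with at most $s$ terms lies between $\lfloor3n/7\rfloor/3$ and $4(s+1)n$.
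\end{corollary}

\subsection{The case of two multipliers}

For two-sided transformations we use a different obstruction: $M+N$ can be nonsingular while $M-N$ has a very large kernel.
The example is a variant of Stone's observation~\cite{Sto} that transposition is a power of the cyclic shift of the binary digits of the indices.

Let $d\ge1$, and index the rows and columns of $2^d\times2^d$ matrices by $\xi,\eta\in\{0,1\}^d$.
All sums of digits are taken modulo $2$, and $|\xi|:=\xi_1+\dots+\xi_d$.
For $\varepsilon\in\{0,1\}$, define the $0$--$1$ matrices
\[
C_\varepsilon:=\sum_{|\eta|=\varepsilon}e_\eta e_\eta^{\T},\qquad
D_\varepsilon:=\sum_{\xi}e_\xi\,e_{(\xi_2,\dots,\xi_d,\,|\xi|+\varepsilon)}^{\T}.
\]
For $n>2^d$, we pad them with zeros to size $n\times n$.

\begin{theorem}\label{th:twosided}
Let $d\ge1$, $n\ge2^d$ and $L(X):=X+C_0X^{\T}D_0+C_1X^{\T}D_1$.
Then $L$ is nonsingular and
\[
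\tau_2(L)\ge\frac{2^d}{3\sqrt{2d+1}}.
\]
In particular, $\tau_2(L)\ge n/(6\sqrt{2\log_2n+1})$ for $d=\lfloor\log_2n\rfloor$.
\end{theorem}

\begin{proof}
Write $L=I+K$.
We first study $I\pm K$, and then apply Corollary~\ref{cor:cancel}.

The operator $K$ annihilates the matrix units outside the leading $2^d\times2^d$ block. Inside that block,
\[
K(e_\xi e_\eta^{\T})=e_\eta\,e_{(\xi_2,\dots,\xi_d,\,|\xi|+|\eta|)}^{\T}.
\]
Identify $e_\xi e_\eta^{\T}$ with the word $(\xi_1,\eta_1,\dots,\xi_d,\eta_d,|\xi|+|\eta|)$.
These are exactly the binary words of length $2d+1$ with an even number of ones, and $K$ shifts each word cyclically by one place to the left.
On the leading block we thus have $K^{2d+1}=I$ and $(I+K)\sum_{j=0}^{2d}(-K)^j=2I$.
Hence $L$ is nonsingular.
Each orbit of the shift has at most $2d+1$ elements, and the sum over each orbit is fixed by $K$. Therefore
\begin{equation}\label{eq:kernel}
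\dim\ker(I-K)\ge\frac{4^d}{2d+1}.
\end{equation}

Now let $G$ and $H$ be nonsingular, and split shortest representations into plain and transposed parts, $G=G_0+G_1$ and $H=H_0+H_1$.
The expansion of $F:=GLH$ has $3\ell(G)\ell(H)$ terms.
Let $F_1$ be the sum of the transposed ones, that is, of those with an odd number of transposed factors. Then
\[
F-2F_1=(G_0-G_1)(I-K)(H_0-H_1).
\]
Since $F$ is nonsingular, $n^2\le\rank(I-K)+\rank F_1$.
Together with~\eqref{eq:kernel} and Corollary~\ref{cor:cancel}, this gives
\[
\frac{4^d}{2d+1}\le\rank F_1\le\bigl(\sigma(F)+3\ell(G)\ell(H)\bigr)^2\le9\bigl(\sigma(F)+\ell(G)\ell(H)\bigr)^2.\qedhere
\]
\end{proof}

For fixed $d$, the bound holds for arbitrarily large $n$.
It therefore persists if the $2^d\times2^d$ equation is first enlarged by dummy unknowns, each determined by a trivial equation.

\section{Conclusion}

Table~\ref{table} collects the bounds.
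Transformations of bounded cost, like those of Theorem~\ref{th:source}, exist for all uniquely solvable equations with two terms.
For any fixed number $s\ge3$ of terms, the worst-case one-sided cost is $\Theta(n)$, and this order is attained by a permutation of entries that does not depend on the equation.

Two gaps remain.
For generic equations with $p=q=2$, we have shown only that the order of $\tau(L)$ lies between $\sqrt n$ and $n$.
For the two-sided cost, the worst-case bounds differ by a factor of order $\sqrt{\log n}$, and we have proved no lower bound for generic coefficients.

\begin{table}[hbtp]
\caption{Bounds on the cost $\tau(L)$. The bounds in the last row also hold for $\tau_2(L)$.}\label{table}
\centering
\renewcommand{\arraystretch}{1.2}
\small
\begin{tabular}{l||c|c|l}
\hline
Equation & Lower bound & Upper bound & Result\\
\hline\hline
arbitrary & -- & $4(s+1)n$ & Th.~\ref{th:upper}\\
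uniquely solvable, $s\le2$ & -- & $7$ & Prop.~\ref{prop:two}\\
\hline
generic, $\min(p,q)\le1$ & -- & $s^2+1$ & Th.~\ref{th:generic}\\
generic, $p=q=2$, $n\ge32$ & $\sqrt n$ & $20n$ & Ths.~\ref{th:upper}, \ref{th:generic}\\
generic, $p,q\ge2$, $s\ge5$ & $2n/(3s)$ & $4(s+1)n$ & Ths.~\ref{th:upper}, \ref{th:generic}\\
\hline
generic of the form~\eqref{eq:three}, $1\le r\le3n/7$ & $r/3$ & $15r+6$ & Th.~\ref{th:three}\\
cyclic shift example, $d=\lfloor\log_2n\rfloor\ge1$ & $n/(6\sqrt{2\log_2n+1})$ & $16n$ & Ths.~\ref{th:upper}, \ref{th:twosided}\\
\hline
\end{tabular}
\end{table}

\end{document}
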